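\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Eigenvalue Bounds for the\\ Rank-Deficient Higher-Order GSVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher-order generalized singular value decomposition (HO-GSVD) factors $N\ge2$ real matrices $A_i$ through the eigenvectors of one matrix $S_\pi$. Kempf, Goulart and Duncan proved that, if $\pi>0$ and the stacked $A_i$ have full column rank, then $S_\pi$ is diagonalizable with eigenvalues in $[1,\,1+1/(\pi N(1+\pi))]$, whatever the ranks of the individual $A_i$. We give a shorter proof under the same assumptions. The only inequality it uses is that the maximum of a sum is at most the sum of the maxima. For one $N\times N$ array of quadratics, moving the maximum past the first summation sign gives the lower bound, and moving it past the second gives the upper bound. The maximizers then identify the eigenspaces at the two endpoints, known as the common and isolated subspaces.
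\end{abstract}

\section{Introduction}\label{sec:intro}
Van Loan's \emph{generalized singular value decomposition} (GSVD)~\cite{VL} factors two matrices with a shared right factor. The \emph{higher-order GSVD} (HO-GSVD) of Ponnapalli, Saunders, Van Loan and Alter~\cite{PSVA} does so for $N\ge2$ matrices $A_i\in\R^{m_i\times n}$ of full column rank:
\begin{equation}\label{eq:fact}
A_i=U_i\Sigma_iV^T,\qquad i=1,\dots,N.
\end{equation}
Here $\Sigma_i$ is diagonal, $U_i$ has columns of unit length and $V$ is invertible.

Kempf, Goulart and Duncan~\cite{KGD} weakened the rank condition, asking only that the stacked matrix $A:=[A_1^T,\dots,A_N^T]^T$ have rank $n$. For a parameter $\pi>0$, they take the columns of $V$ to be eigenvectors of
\begin{equation}\label{eq:S}
S_\pi:=\frac1{N(N-1)}\sum_{i\ne j}D_{i,\pi}D_{j,\pi}^{-1},
\qquad D_{i,\pi}:=A_i^TA_i+\pi A^TA,
\end{equation}
where the sum runs over ordered pairs. Their main result~\cite[Thms.~2.1 and~2.3]{KGD} is that $S_\pi$ is diagonalizable over $\R$ with eigenvalues in $[1,\,1+1/(\pi N(1+\pi))]$, together with the equivalent bounds for a symmetric matrix $T_\pi$. The lower endpoint detects directions that all the $A_i$ share equally, and the upper endpoint detects directions that belong to one $A_i$ alone.

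The proof in~\cite{KGD} treats the endpoints by different methods. For the lower one, it combines the Cauchy--Schwarz inequality with the inequality between the harmonic and arithmetic means. For the upper one, it diagonalizes each summand of $T_\pi$ and applies a concavity lemma.

We obtain both endpoints, under the same assumptions, from
\[
\max\sum_i\sum_j f_{ij}\ \le\ \sum_i\max\sum_j f_{ij}\ \le\ \sum_i\sum_j\max f_{ij},
\]
where the $f_{ij}$ are quadratics and each maximum is found by completing a square. Writing the quadratic form of an inverse as a maximum is classical~\cite[Sec.~3.3]{BV}, and the first inequality is the familiar variational proof that matrix inversion is convex. Arguments of this kind also underlie the series--parallel inequality of Anderson and Duffin~\cite{AD}. The observation made here is that $D_{i,\pi}=\sum_j(\pi+\delta_{ij})A_j^TA_j$ is itself a sum. The same step can therefore be taken a second time, and it gives exactly the upper bound.

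Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:sub} derives the eigenspaces at the endpoints. Section~\ref{sec:comp} compares the argument with earlier ones. The proofs use no result from the cited papers.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\delta_{ij}$ is the Kronecker delta, and $K\succ0$ means that $K$ is symmetric positive definite. The indices $i,j$ range over $1,\dots,N$, and maxima are taken over $x\in\R^n$.

\section{Main results}\label{sec:main}
Let $\rank(A)=n$. Take a thin QR factorization $A=QR$ and split the rows of $Q$ so that $A_i=Q_iR$. Then $R$ is invertible and
\begin{equation}\label{eq:Q}
\sum_jQ_j^TQ_j=I.
\end{equation}
For $\pi>0$, set
\begin{equation}\label{eq:T}
K_i:=Q_i^TQ_i+\pi I\succ0,\qquad T_\pi:=\frac1N\sum_iK_i^{-1},
\end{equation}
and note that $\sum_iK_i=(1+\pi N)I$.

\begin{theorem}[{\cite[Thm.~2.1]{KGD}}]\label{thm:T}
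Let $N\ge2$ and $\pi>0$, and let $Q_i\in\R^{m_i\times n}$ satisfy~\eqref{eq:Q}. Then $Z^TT_\pi Z=\diag(\tau_1,\dots,\tau_n)$ for some orthogonal $Z\in\R^{n\times n}$, and every $\tau_k$ satisfies
\[
\tau_{\min}:=\frac{N}{1+\pi N}\ \le\ \tau_k\ \le\ \frac1N\left(\frac{N-1}{\pi}+\frac1{1+\pi}\right)=:\tau_{\max}.
\]
\end{theorem}

The only preparation needed is to complete a square.

\begin{lemma}\label{lem:sq}
If $K\succ0$, then $2b^Tx-x^TKx$ has maximum $b^TK^{-1}b$, attained only at $x=K^{-1}b$.
\end{lemma}
\begin{proof}
The expression equals $b^TK^{-1}b-(x-K^{-1}b)^TK(x-K^{-1}b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
The matrix $T_\pi$ is symmetric, so $Z$ exists. Let $T_\pi z=\tau z$ with $\|z\|=1$, and define
\[
f_{ij}(x):=2(Q_jz)^TQ_jx-w_{ij}\|Q_jx\|^2,\qquad w_{ij}:=\pi+\delta_{ij}.
\]
The maximum of a sum is at most the sum of the maxima, so
\begin{equation}\label{eq:chain}
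\underbrace{\max_x\sum_i\sum_jf_{ij}(x)}_{N\tau_{\min}}
\ \le\
\underbrace{\sum_i\max_x\sum_jf_{ij}(x)}_{N\tau}
\ \le\
\underbrace{\sum_i\sum_j\max_xf_{ij}(x)}_{N\tau_{\max}}.
\end{equation}
The three values follow from~\eqref{eq:Q} and Lemma~\ref{lem:sq}:
\begin{itemize}
\item The whole array sums to $2Nz^Tx-(1+\pi N)\|x\|^2$. Its maximum is $N\tau_{\min}$, attained at $x=\tau_{\min}z$.
\item Row $i$ sums to $2z^Tx-x^TK_ix$. Its maximum is $z^TK_i^{-1}z$, attained only at $x_i:=K_i^{-1}z$. These maxima add up to $Nz^TT_\pi z=N\tau$.
\item A single entry equals $\bigl(\|Q_jz\|^2-\|Q_j(z-w_{ij}x)\|^2\bigr)/w_{ij}$. Its maximum is $\|Q_jz\|^2/w_{ij}$, attained exactly when $Q_j(z-w_{ij}x)=0$. These maxima add up to $N\tau_{\max}$, because $\sum_i1/w_{ij}=N\tau_{\max}$ for each $j$ and $\sum_j\|Q_jz\|^2=1$.\qedhere
\end{itemize}
\end{proof}

The passage from $T_\pi$ to $S_\pi$ is the similarity used in~\cite[App.~A]{KGD}, which we include for completeness.

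\begin{theorem}[{\cite[Thm.~2.3]{KGD}}]\label{thm:S}
Let $N\ge2$, $\pi>0$ and $\rank(A)=n$. Then $V:=R^TZ$ is invertible, $V^{-1}S_\pi V=\diag(\varsigma_1,\dots,\varsigma_n)$, and every $\varsigma_k$ satisfies
\[
\varsigma_{\min}:=1\ \le\ \varsigma_k\ \le\ 1+\frac1{\pi N(1+\pi)}=:\varsigma_{\max}.
\]
\end{theorem}
\begin{proof}
Since $D_{i,\pi}=R^TK_iR$,
\begin{equation}\label{eq:ST}
R^{-T}S_\pi R^T
=\frac{\bigl(\sum_iK_i\bigr)\bigl(\sum_jK_j^{-1}\bigr)-NI}{N(N-1)}
=\frac{(1+\pi N)T_\pi-I}{N-1}.
\end{equation}
Hence $V$ diagonalizes $S_\pi$, with $\varsigma_k=((1+\pi N)\tau_k-1)/(N-1)$. This increasing function of $\tau_k$ sends $\tau_{\min}$ to $\varsigma_{\min}$ and $\tau_{\max}$ to $\varsigma_{\max}$, because
\[
(1+\pi N)\tau_{\min}=N,\qquad (1+\pi N)\tau_{\max}=N+\frac{N-1}{\pi N(1+\pi)}.\qedhere
\]
\end{proof}

The factorizations of~\cite{KGD} are built from the columns $z_k$ of $Z$.

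\begin{definition}[HO-CSD and HO-GSVD]\label{def:fact}
Write $Q_iz_k=\sigma_{i,k}u_{i,k}$ with $\sigma_{i,k}\ge0$ and $\|u_{i,k}\|=1$, and put $U_i:=[u_{i,1},\dots,u_{i,n}]$ and $\Sigma_i:=\diag(\sigma_{i,1},\dots,\sigma_{i,n})$. The \emph{higher-order cosine-sine decomposition} (HO-CSD) is $Q_i=U_i\Sigma_iZ^T$. Multiplying it on the right by $R$ gives the HO-GSVD~\eqref{eq:fact}.
\end{definition}

\section{Common and isolated subspaces}\label{sec:sub}
We keep the assumptions $N\ge2$, $\pi>0$ and $\rank(A)=n$, and determine when the bounds are attained.

\begin{definition}
The \emph{common} and \emph{isolated} HO-CSD subspaces are
\[
\mathcal T_N:=\ker(T_\pi-\tau_{\min}I),\qquad \mathcal T_1:=\ker(T_\pi-\tau_{\max}I).
\]
Their HO-GSVD counterparts are $\mathcal S_N:=\ker(S_\pi-\varsigma_{\min}I)$ and $\mathcal S_1:=\ker(S_\pi-\varsigma_{\max}I)$.
\end{definition}

By~\eqref{eq:ST}, $\mathcal S_N=R^T\mathcal T_N$ and $\mathcal S_1=R^T\mathcal T_1$. We also set
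\[
\mathcal E_i:=\bigcap_{j\ne i}\ker(Q_j)=\{z: Q_j^TQ_jz=\delta_{ij}z\text{ for all }j\},
\]
where the two descriptions agree by~\eqref{eq:Q}. The $\mathcal E_i$ are mutually orthogonal, since the symmetric matrix $Q_i^TQ_i$ is the identity on $\mathcal E_i$ and zero on the others.

\begin{theorem}\label{thm:sub}
The common and isolated HO-CSD subspaces are
\[
\mathcal T_N=\{z: Q_i^TQ_iz=z/N\text{ for all }i\},\qquad
\mathcal T_1=\mathcal E_1\oplus\dots\oplus\mathcal E_N.
\]
In particular, $\mathcal T_N$, $\mathcal T_1$, $\mathcal S_N$ and $\mathcal S_1$ do not depend on $\pi>0$.
\end{theorem}
\begin{proof}
Both inclusions $\supseteq$ follow by substitution in~\eqref{eq:T}. For the converses, note that if the maximum of a sum equals the sum of the maxima, then a maximizer of the sum maximizes every summand.

If $z\in\mathcal T_N$ is a unit vector, the first inequality in~\eqref{eq:chain} is an equality. Thus $\tau_{\min}z$ maximizes every row sum, so $K_i^{-1}z=\tau_{\min}z$. This says that $Q_i^TQ_iz=z/N$.

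If $z\in\mathcal T_1$ is a unit vector, the second inequality is an equality. Thus each $x_i$ maximizes every entry of row $i$. The entries with $j\ne i$ give $Q_j(z-\pi x_i)=0$, so $z-\pi x_i\in\mathcal E_i$. Finally,
\[
\sum_i(z-\pi x_i)=N(1-\pi\tau_{\max})z=\frac{z}{1+\pi},
\]
so $z\in\mathcal E_1\oplus\dots\oplus\mathcal E_N$.
\end{proof}

The criteria in~\cite[Sec.~3]{KGD} are restatements of Theorem~\ref{thm:sub}, and the two cases can be handled together. In the common case, call $s\in\R^N$ \emph{admissible} if every $s_i$ equals $1/\sqrt N$. In the isolated case, call $s$ admissible if one $s_i$ equals $1$ and the others equal $0$.

\begin{corollary}\label{cor:equiv}
In each of the two cases, the following are equivalent:
\begin{enumerate}
\item[(a)] The HO-CSD subspace, or equivalently the HO-GSVD subspace, is nonzero.
\item[(b)] There are an admissible $s$ and a unit vector $z$ with $Q_i^TQ_iz=s_i^2z$ for all $i$.
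\item[(c)] There are an admissible $s$, a choice of $Z$ in Theorem~\ref{thm:T} and an index $k$ such that, for all $i$, we have $\sigma_{i,k}=s_i$, and $u_{i,p}^Tu_{i,k}=0$ whenever $p\ne k$ and $\sigma_{i,p}\sigma_{i,k}\ne0$.
\item[(d)] There are an admissible $s$ and a vector $v\ne0$ with $D_{i,\pi}D_{j,\pi}^{-1}v=\dfrac{s_i^2+\pi}{s_j^2+\pi}\,v$ for all $i,j$.
\end{enumerate}
In the common case, if (c) holds for one choice of $Z$, then it holds for every choice.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:sub} gives (a)$\Leftrightarrow$(b).

The coordinates of $Q_i^TQ_iz_k$ in the basis $Z$ are $z_p^TQ_i^TQ_iz_k=\sigma_{i,p}\sigma_{i,k}u_{i,p}^Tu_{i,k}$. Hence (c) says exactly that a column of $Z$ satisfies (b). Any $z$ as in (b) is an eigenvector of $T_\pi$ and can be taken as such a column, so (b)$\Leftrightarrow$(c). If $\mathcal T_N\ne\{0\}$, then every $Z$ has a column in $\mathcal T_N$, which proves the last assertion.

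With $v=R^Tz$, statement (d) reads $K_iK_j^{-1}z=(s_i^2+\pi)(s_j^2+\pi)^{-1}z$, which follows from (b). Conversely, summing this equation over $i$ and cancelling $1+\pi N$ gives $K_j^{-1}z=z/(s_j^2+\pi)$. After normalizing $z$, this is (b).
\end{proof}

\begin{remark}
When $\sigma_{i,p}=0$, the vector $u_{i,p}$ is arbitrary, and~\cite{KGD} allows it to be discarded. Statement (c) leaves such vectors out, as it must. For $Q_1=[1\ \ 0]$ and $Q_2=[0\ \ 1]$ we have $\mathcal T_1=\R^2$, but every $u_{i,p}$ is $\pm1$, so no two are orthogonal.
\end{remark}

\section{Comparison with earlier proofs}\label{sec:comp}
The proof of Theorem~\ref{thm:T} in~\cite{KGD} uses three inequalities: Cauchy--Schwarz for the vectors $K_i^{\pm1/2}z$, the scalar harmonic--arithmetic mean inequality, and the bound
\[
\pi(1+\pi)K_i^{-1}\preceq(1+\pi)I-Q_i^TQ_i
\]
in the semidefinite order. The last is proved by diagonalizing $Q_i^TQ_i$ and differentiating a scalar function twice. Each of the three then needs its own equality analysis. The chain~\eqref{eq:chain} replaces them by one inequality with one equality condition. It needs no matrix square roots, no calculus and no eigenvalues of the individual matrices $Q_i^TQ_i$. The spectral theorem is applied only to $T_\pi$.

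The bounds can also be deduced from known operator inequalities. Let $K=\diag(K_1,\dots,K_N)$, and let $\Phi$ be the map that averages the diagonal blocks. The lower bound is then an instance of Choi's inequality $\Phi(K)^{-1}\preceq\Phi(K^{-1})$~\cite{Choi}. The upper bound is the case $m=\pi$, $M=1+\pi$ of the Kantorovich-type inequality
\[
Mm\,\Phi(K^{-1})+\Phi(K)\preceq(M+m)I\qquad\text{for }0\prec mI\preceq K\preceq MI,
\]
which comes from the sign of $(M-t)(m-t)/t$ on the spectrum of $K$~\cite[Eq.~(2.3)]{Lin}. Like the proof in~\cite{KGD}, this route pairs a convexity inequality with a separate reverse inequality.

The chain~\eqref{eq:chain} shows that no reverse inequality is needed. In operator terms, $K_i=Q^TW_iQ$ with $W_i=\diag(w_{i1}I_{m_1},\dots,w_{iN}I_{m_N})$, and the second step proves $(Q^TW_iQ)^{-1}\preceq Q^TW_i^{-1}Q$. This is again an instance of Choi's inequality, and of the matrix Cauchy inequality of Marshall and Olkin~\cite{MO}.

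The first step also covers the full-rank setting of~\cite{PSVA}. If $\pi=0$ and every $A_i$ has full column rank, then $K_i\succ0$ still holds. The first inequality in~\eqref{eq:chain}, its equality case and~\eqref{eq:ST} are unchanged. So $S_0$ is diagonalizable with eigenvalues at least $1$, and its common subspace is the same as for $\pi>0$.

\section{Conclusion}
For $\pi>0$ and a stacked matrix of full column rank, the eigenvalue bounds of Kempf, Goulart and Duncan compare three ways of maximizing one array of quadratics: all at once, row by row, and entry by entry. A vector lies in the common HO-CSD subspace when the row sums share a maximizer, and in the isolated one when the entries of each row share a maximizer.

\begin{thebibliography}{9}
\bibitem{AD} W.~N. Anderson, Jr. and R.~J. Duffin, \emph{Series and parallel addition of matrices}, J. Math. Anal. Appl., 26 (1969), pp.~576--594.
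\bibitem{BV} S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}, Cambridge University Press, 2004.
\bibitem{Choi} M.-D. Choi, \emph{A Schwarz inequality for positive linear maps on $C^*$-algebras}, Illinois J. Math., 18 (1974), pp.~565--574.
\bibitem{KGD} I.~Kempf, P.~J. Goulart, and S.~R. Duncan, \emph{A higher-order generalized singular value decomposition for rank-deficient matrices}, SIAM J. Matrix Anal. Appl., 44 (2023). Statement numbers refer to arXiv:2102.09822.
\bibitem{Lin} M.~Lin, \emph{On an operator Kantorovich inequality for positive linear maps}, arXiv:1212.5690, 2012.
\bibitem{MO} A.~W. Marshall and I.~Olkin, \emph{Matrix versions of the Cauchy and Kantorovich inequalities}, Aequationes Math., 40 (1990), pp.~89--93.
\bibitem{PSVA} S.~P. Ponnapalli, M.~A. Saunders, C.~F. Van Loan, and O.~Alter, \emph{A higher-order generalized singular value decomposition for comparison of global mRNA expression from multiple organisms}, PLoS ONE, 6 (2011), e28072.
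\bibitem{VL} C.~F. Van Loan, \emph{Generalizing the singular value decomposition}, SIAM J. Numer. Anal., 13 (1976), pp.~76--83.
\end{thebibliography}

\end{document}
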